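\documentclass[reqno, 12pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}

\title[Limits of Closed-Form Scan Formulae]{Limits of Closed-Form Formulae for Continuous Scan Statistics: Lower Bounds for Unequally Weighted Two-Step Spacings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{62E15, 62G30, 60D05, 05A17, 11R06, 68Q17}
\keywords{Scan statistics, Uniform spacings, Exact distribution, Integer partitions, Mahler measure, Counting complexity}

\begin{document}

\begin{abstract}
For $N$ uniform points on a ring or an interval, the scan probabilities $P_c(N-1;N,w)$, $P_c(3;N,w)$ and $P(3;N,w)$ describe the extremes of the sums $D_i+D_{i+1}$ of adjacent spacings. Yuan recently wrote each of them as a sum of $O(N)$ polynomials restricted to intervals. We show that this fails as soon as the two spacings receive different positive weights. For every fixed $0<\theta<1$, the corresponding distributions for $\theta D_i+D_{i+1}$ have $e^{\Theta(\sqrt N)}$ polynomial pieces. Every formula of Yuan's shape therefore needs $e^{\Omega(\sqrt N)}$ terms, and we give formulae whose length is optimal up to a constant factor. The constant in the exponent is $\pi\sqrt{2/3}$ for transcendental $\theta$, and $\pi\sqrt{2(b-1)/(3b)}$ for rational $\theta$ with denominator $b$. For algebraic $\theta$ we bound it on both sides in terms of the Mahler measure. It is bounded away from zero over all $\theta$ if and only if Lehmer's conjecture holds for real algebraic numbers. We also prove that exact evaluation is \#P-hard when a rational $\theta$ is part of the input, even if $\theta$ is confined to an arbitrarily short fixed interval $(1-\varepsilon,1)$. For $1/2<\theta<1$, both lower bounds carry over to the circular scan statistic with a skewed triangular kernel at threshold $3/2$.
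\end{abstract}

\maketitle

\section{Introduction}

Let $N\ge 3$ points be drawn independently and uniformly from the unit ring or the unit interval. On the ring, let $D_1,\dots,D_N$ be the successive spacings, starting at the first point drawn and indexed modulo $N$. On the interval, let $D_1,\dots,D_{N-1}$ be the spacings between successive order statistics. Given a weight $\theta\ge0$, we consider three functions of $w>0$:
\begin{equation}
\begin{aligned}
A_N(w)&=\mathbb P\big(\theta D_i+D_{i+1}\le w \text{ for } 1\le i\le N\big) &&\text{on the ring},\\
B_N(w)&=\mathbb P\big(\theta D_i+D_{i+1}> w \text{ for } 1\le i\le N\big) &&\text{on the ring},\\
C_N(w)&=\mathbb P\big(\theta D_i+D_{i+1}> w \text{ for } 1\le i\le N-2\big) &&\text{on the interval}.
\end{aligned}
\end{equation}
For $\theta=1$ they equal $1-P_c(N-1;N,1-w)$, $1-P_c(3;N,w)$ and $1-P(3;N,w)$, in the notation of \cite{GNW}. Reversing the orientation exchanges $\theta$ and $1/\theta$, up to a rescaling of $w$, so we may assume $\theta\le1$.

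The weight has a geometric meaning. If every gap is shared between its two endpoints in the ratio $1:\theta$, the points receive cells of length $(\theta D_i+D_{i+1})/(1+\theta)$. These are the Voronoi cells obtained when travel to the left and to the right have different speeds. The same sums appear when the rectangular scanning window is replaced by a triangular kernel, and $\theta$ is then the ratio of the two slopes.

Let $F_N$ stand for any one of $A_N$, $B_N$, $C_N$. It is a piecewise polynomial. We call $w_0>0$ a \emph{breakpoint} if $F_N$ is not a polynomial on any neighborhood of $w_0$, and we write $K_N$ for the number of breakpoints. By a \emph{piecewise formula of length $k$} we mean an identity
\begin{equation}\label{eq:shape}
F_N(w)=\sum_{i=1}^{k} r_i(w)\,\mathbf 1\{w\in I_i\},
\end{equation}
where each $I_i$ is an interval and $r_i$ is real analytic on $I_i$. For example, a sum of polynomials whose index stops at $\lfloor 1/w\rfloor$ has this shape. Every breakpoint must be an endpoint of some $I_i$, so $k\ge K_N/2$.

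Short formulae are known at both ends of the range of $\theta$. For $\theta=0$, Fisher \cite{Fisher} and Stevens \cite{Stevens} found a formula of length $O(N)$ for $A_N$, while $B_N$ and $C_N$ are single truncated powers. For $\theta=1$, Yuan \cite{Yuan} found formulae of length $O(N)$ for all three functions, which can be evaluated in polynomial time. Huntington and Naus \cite{HN} gave a determinantal expression for the unweighted linear statistic with any cluster size. Huffer and Lin \cite{HL97, HL01} developed symbolic algorithms for the extremes of arbitrary rational linear combinations of spacings, with moving averages among their examples.

Some unequal weights have been treated exactly in related models. Aurzada and Raschel \cite{AR1, AR2} computed persistence probabilities of two-term moving averages with uniform and Laplace innovations, using deformed exponential and $q$-exponential series similar to those of Section 2. Ehrenborg and Henning \cite{EH} computed volumes for a weighted version of the constraint $x_i+x_{i+1}\le 1$ that remains symmetric in the two variables. On the side of lower bounds, Dyer and Frieze \cite{DF} proved that computing the volume of a polytope is \#P-hard. Their instances have freely chosen coefficients, whereas an instance here consists only of $N$, $\theta$ and $w$. We know of no earlier superpolynomial lower bound or hardness result for these distributions.

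In this paper, we prove that $\theta=0$ and $\theta=1$ are the only weights for which piecewise formulae of polynomial length exist. For each fixed $0<\theta<1$, the shortest one has length $e^{\Theta(\sqrt N)}$. The gap is already large at moderate sample sizes: $A_{100}$ has at most $50$ breakpoints when $\theta=1$, and exactly $190{,}569{,}292$ for every transcendental $\theta\in(0,1)$. We find the constant in the exponent for transcendental and for rational $\theta$, and relate it to the Mahler measure for algebraic $\theta$. A count of breakpoints does not rule out fast recursions or small determinants, so we also prove that exact evaluation is \#P-hard when $\theta$ is a rational input from any fixed open subinterval of $(0,1)$. These results concern unequal weights on two spacings. They make no claim about unweighted clusters of four or more points.

Section 2 expresses the three distributions as signed sums over integer partitions. Section 3 counts the breakpoints for transcendental and rational weights, and Section 4 controls the cancellations that can occur for other algebraic weights. Section 5 encodes the perfect matchings of a graph in a cluster of breakpoints. Section 6 passes to triangular kernels and states the final theorems.

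\section{Signed Cone Decomposition and Exact Distributions}

In Sections 2--5 we assume $0<\theta<1$ and put $q=-\theta$. Let $[j]=1+q+\dots+q^{j-1}=(1-q^j)/(1+\theta)$ and $[j]!=[1][2]\cdots[j]$, with $[0]=0$ and $[0]!=1$. For $j\ge1$ we have $[j]>0$, and $1-[j]=\theta[j-1]$ is nonnegative and vanishes only at $j=1$. Set $\sigma_0=0$ and, for $j\ge1$,
\begin{equation}\label{eq:st}
\sigma_j=\sum_{i=0}^{j-1}[i]=\frac{j-[j]}{1+\theta},\qquad
\tau_j=\sigma_j+\frac{[j]}{\theta}=\sigma_{j-1}+\frac1\theta .
\end{equation}
A partition $\lambda=(\lambda_1\ge\lambda_2\ge\cdots)$ has size $|\lambda|$, has $\ell=\ell(\lambda)$ parts, and has $m_j=m_j(\lambda)$ parts equal to $j$. We call $[\lambda]=\sum_i[\lambda_i]$ its \emph{value}. For $\lambda\vdash N$, put
\begin{equation}\label{eq:slopes}
\sigma_\lambda=\sum_i\sigma_{\lambda_i}=\frac{N-[\lambda]}{1+\theta},\qquad
\tau_\lambda=\sum_i\tau_{\lambda_i}=\frac{N+[\lambda]/\theta}{1+\theta}.
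\end{equation}
For a formal series $g(t)=1+\sum_{j\ge1}g_jt^j$, the coefficient of $t^N$ in $\log g$ satisfies
\begin{equation}\label{eq:cyc}
-N[t^N]\log g(t)=\sum_{\lambda\vdash N}\frac{N(\ell-1)!}{\prod_j m_j!}\prod_i(-g_{\lambda_i}).
\end{equation}
The fraction on the right counts the ways of cutting a labeled $N$-cycle, in at least one place, into blocks whose lengths are the parts of $\lambda$.

We first replace the spacings by independent standard exponential variables and $w$ by $u>0$, and denote the resulting probabilities by $\hat A_N$, $\hat B_N$, $\hat C_N$. Thus $\hat A_N$ is the integral of $e^{-\sum x_i}$ over the polytope $\{0\le x_i\le u-\theta x_{i-1},\ i\in\mathbb Z/N\}$, a cyclic relative of the Klee--Minty cube \cite{KM}. We decompose it into signed cones, in the manner of Lawrence \cite{Lawrence}. We claim that its indicator function on $\mathbb R^N$ is
\begin{equation}\label{eq:cones}
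\prod_{i}\big(\mathbf 1\{x_i\ge0\}-\mathbf 1\{x_i>u-\theta x_{i-1}\}\big).
\end{equation}
The product is $1$ on the polytope. Conversely, if no factor vanishes, then each $x_i$ lies between $0$ and $u-\theta x_{i-1}$. The map $x\mapsto u-\theta x$ sends $[0,u]$ into itself, so $\operatorname{dist}(x_i,[0,u])\le\theta\operatorname{dist}(x_{i-1},[0,u])$. Going around the cycle shows that all these distances are zero. Hence $u-\theta x_{i-1}\ge0$ for all $i$, and $x$ is in the polytope.

Expand \eqref{eq:cones}, and let $S$ be the set of indices at which the second term is chosen. If $S$ is not the whole cycle, we cut before each index outside $S$. In a block of length $j$, relabeled $1,\dots,j$, substitute $y_1=x_1$ and $y_i=x_i+\theta x_{i-1}-u$ for $i\ge2$. The Jacobian is $1$, the region becomes the positive orthant, and
\begin{equation}\label{eq:block}
x_1+\dots+x_j=u\sigma_j+\sum_{i=1}^j[j+1-i]\,y_i .
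\end{equation}
So the block contributes $(-1)^{j-1}e^{-u\sigma_j}/[j]!$. If $S$ is the whole cycle, we substitute $y_i=x_i+\theta x_{i-1}-u$ for all $i$. The Jacobian is now $1-q^N$, and $(1+\theta)\sum x_i=Nu+\sum y_i$. With
\[
Q(t)=\sum_{j\ge0}\frac{e^{-u\sigma_j}}{[j]!}\,t^j,\qquad \kappa_N=\frac{(1+\theta)^N}{1-q^N},
\]
identity \eqref{eq:cyc} gives
\begin{equation}\label{eq:Ahat}
(-1)^N\hat A_N=\kappa_Ne^{-Nu/(1+\theta)}-N[t^N]\log Q(t).
\end{equation}

Next, let $f_n$ be the probability that $n$ independent standard exponential variables satisfy $\theta x_{i-1}+x_i\le u$ for $2\le i\le n$, with $f_0=f_1=1$. Put $G(t)=\sum_{n\ge0} f_n(-t)^n$. The map $x\mapsto u-\theta x$ also sends $[0,u/\theta]$ into itself. By induction along the chain, the indicator of the region for $n\ge2$ is therefore $\mathbf 1\{x_1\ge0\}-\mathbf 1\{x_1>u/\theta\}$ times the factors of \eqref{eq:cones} with $2\le i\le n$. For $n=1$ this expression integrates to $f_1-e^{-u/\theta}$. By \eqref{eq:block}, a first block of length $j$ contributes $(-1)^{j-1}(e^{-u\sigma_j}-e^{-u\tau_j})/[j]!$, and later blocks contribute as before. Writing $\tilde Q(t)=\sum_{j\ge1}e^{-u\tau_j}t^j/[j]!$, we find
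\[
G=1-te^{-u/\theta}+\frac{1-Q+\tilde Q}{Q}.
\]
Multiplying by $Q$ and using $\tau_j=\sigma_{j-1}+1/\theta$, we obtain
\begin{equation}\label{eq:R}
R(t):=Q(t)G(t)=1+\sum_{j\ge1}\frac{1-[j]}{[j]!}\,e^{-u\tau_j}t^j .
\end{equation}

We reverse the inequalities by inclusion and exclusion, as is done for $\theta=1$ in \cite[Section 4]{Yuan}. A set of violated constraints splits the variables into independent chains, and a chain of $n$ variables has weight $(-1)^{n-1}f_n=-[t^n]G$. On the ring there is one further term, $(-1)^N\hat A_N$, in which every constraint is violated. Hence
\begin{equation}\label{eq:BChat}
\hat B_N=\kappa_Ne^{-Nu/(1+\theta)}-N[t^N]\log R(t),\qquad
\hat C_N=[t^{N-1}]\frac1{G(t)}=[t^N]\frac{tQ(t)}{R(t)} .
\end{equation}
Since $tQ(t)=e^{u/\theta}\sum_{j\ge1}[j]e^{-u\tau_j}t^j/[j]!$, the last coefficient is a sum over compositions of $N$ in which the first part has a special weight. Among the compositions that rearrange $\lambda$, exactly $m_j(\ell-1)!/\prod_i m_i!$ begin with $j$.

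It remains to return to the spacings. Let $n$ be their total number, which is $N$ on the ring and $N+1$ on the interval once the two end gaps are included. A vector of $n$ independent standard exponential variables is distributed as the vector of spacings times an independent gamma variable. Therefore
\[
\hat F_N(u)=\frac{u^n}{(n-1)!}\int_0^\infty F_N(1/y)\,y^{n-1}e^{-uy}\,dy .
\]
This transform is injective on bounded continuous functions, and it sends $(1-sw)_+^{n-1}$ to $e^{-su}$ for $s\ge0$. Expanding \eqref{eq:Ahat} and \eqref{eq:BChat} and inverting each term yields
\begin{equation}\label{eq:exact}
\begin{aligned}
A_N(w)&=(-1)^N\kappa_N\Big(1-\frac{Nw}{1+\theta}\Big)_+^{N-1}+\sum_{\lambda\vdash N}\alpha_\lambda\,(1-\sigma_\lambda w)_+^{N-1},\\
B_N(w)&=\kappa_N\Big(1-\frac{Nw}{1+\theta}\Big)_+^{N-1}+\sum_{\lambda\vdash N}\beta_\lambda\,(1-\tau_\lambda w)_+^{N-1},\\
C_N(w)&=\sum_{\lambda\vdash N}\gamma_\lambda\,\big(1-(\tau_\lambda-\theta^{-1})w\big)_+^{N},
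\end{aligned}
\end{equation}
where
\begin{equation}\label{eq:coef}
\begin{gathered}
d_\lambda=\frac{(-1)^{\ell}(\ell-1)!}{\prod_jm_j!\,\prod_i[\lambda_i]!},\qquad
\alpha_\lambda=(-1)^NNd_\lambda,\qquad
\beta_\lambda=Nd_\lambda\prod_i(1-[\lambda_i]),\\
\gamma_\lambda=-d_\lambda\sum_i[\lambda_i]\prod_{k\ne i}(1-[\lambda_k]).
\end{gathered}
\end{equation}

As $\theta\to1$, the value $[\lambda]$ tends to the number of odd parts of $\lambda$, so the breakpoints merge into $O(N)$ points. For instance, $B_3(w)$ tends to $(2-3w)_+^2-3(1-2w)_+^2$, in agreement with \cite{Yuan}.

\section{Integer Partitions and Breakpoint Counting}

We call $s$ the \emph{slope} of a term $(1-sw)_+^{n-1}$. The jump of the $(n-1)$st derivative shows that $1/s$ is a breakpoint exactly when $s>0$ and the terms of slope $s$ have a nonzero total coefficient. All slopes in \eqref{eq:exact} are positive, except that $\sigma_\lambda=0$ for $\lambda=(1,\dots,1)$. By \eqref{eq:slopes}, two partitions of $N$ have the same slope exactly when they have the same value. The term containing $\kappa_N$ corresponds to the value $0$, which no partition of $N$ takes.

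Partitions with the same value may cancel each other. Call a number $v$ \emph{pure} if it is the value of a partition of $N$ with no part equal to $1$, and all partitions of $N$ with value $v$ have the same number of parts. By \eqref{eq:coef}, the nonzero coefficients attached to a pure value have the same sign, and there is at least one of them. With $V_N=\{[\lambda]:|\lambda|\le N\}$, we conclude that
\begin{equation}\label{eq:sandwich}
\#\{\text{pure values}\}\le K_N\le |V_N|+1 .
\end{equation}
We will also use the conjugate partition $\lambda'$, for which $[\lambda]=\sum_{i\ge0}\lambda'_{i+1}q^i$.

Suppose first that $\theta$ is transcendental. Then $[\lambda]$ determines $\lambda'$, so nothing cancels. The coefficient $\alpha_\lambda$ is never zero, $\beta_\lambda\ne0$ exactly when $m_1=0$, and $\gamma_\lambda\ne0$ exactly when $m_1\le1$. In terms of the partition function $p$,
\begin{equation}\label{eq:trans}
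K_N=\begin{cases}p(N)&\text{for }A_N,\\ p(N)-p(N-1)+1&\text{for }B_N,\\ p(N)-p(N-2)&\text{for }C_N.\end{cases}
\end{equation}
Merging all parts equal to $1$ into a largest part is at most $(N+1)$-to-one, so $p(N)-p(N-1)\ge p(N)/(N+1)$. The estimate $\log p(N)\sim\pi\sqrt{2N/3}$ of Hardy and Ramanujan \cite{HR} therefore holds for $\log K_N$ in all three cases.

Suppose next that $\theta=a/b$ in lowest terms. Let $p_b(N)$ be the number of partitions of $N$ in which every multiplicity is less than $b$. It is known \cite{Hagis} that $\log p_b(N)\sim\pi\sqrt{2(b-1)N/(3b)}$.

For the upper bound, note that $b[j]=(b-a)[j-1]+a[j-2]$ for $j\ge2$. We may thus replace $b$ parts equal to $j$ by $b-a$ parts equal to $j-1$ and $a$ parts equal to $j-2$, discarding zeros. This keeps the value and lowers the size. The process ends at a partition with $m_j<b$ for all $j\ge2$, so $|V_N|\le(N+1)\sum_{n\le N}p_b(n)$.

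For the lower bound, let $\lambda\vdash N$ have all multiplicities less than $b$, and let $\nu\vdash N$ have the same value. Put $\delta_i=\nu'_{i+1}-\lambda'_{i+1}$. The polynomial $\sum\delta_ix^i$ vanishes at $q$, so Gauss's lemma gives integers $g_i$, almost all zero, with
\begin{equation}\label{eq:gauss}
\sum_{i\ge0}\delta_ix^i=(a+bx)\sum_{i\ge0}g_ix^i .
\end{equation}
We have $\delta_i-\delta_{i+1}=m_{i+1}(\nu)-m_{i+1}(\lambda)>-b$. For $i\ge1$ this reads
\[
g_{i-1}>(1-\theta)g_i+\theta g_{i+1}-1 ,
\]
and downward induction shows that every $g_i$ is nonnegative. At $x=1$, the left side of \eqref{eq:gauss} equals $|\nu|-|\lambda|=0$. Hence all $g_i$ vanish and $\nu=\lambda$. The merging map above keeps all multiplicities below $b$, so there are at least $p_b(N)/(N+1)$ pure values. By \eqref{eq:sandwich},
\begin{equation}\label{eq:rat}
\log K_N\sim\pi\sqrt{\frac{2(b-1)N}{3b}} .
\end{equation}

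\section{Algebraic Weights and Mahler Measure}

Now fix an algebraic $\theta$, and allow implied constants to depend on it. Let $a_0\prod_{i=1}^d(x-q_i)$ be the minimal polynomial of $q$ over $\mathbb Z$. The Mahler measure is
\[
M=M(q)=|a_0|\prod_{i=1}^d\max(1,|q_i|).
\]
It is unchanged by negation and inversion, so $M=M(\theta)\ge1/\theta>1$. Put $h=\min(1,\log M)$.

Our first aim is to show that many values escape cancellation: for all large $N$,
\begin{equation}\label{eq:nocancel}
K_N\ge|V_n|\,e^{-O(\log^2N)},\qquad n=\lfloor N/3\rfloor .
\end{equation}
Let $L=O(\log N)$ be the least integer with $2N\theta^L<1-\theta^2$, and call a part \emph{long} if it is at least $L$. For large $N$ we have $2\le L\le 2N/3$. Call a partition $\mu$ \emph{reduced} if all its parts are long, and no partition with the same value and size at most $|\mu|$ has fewer long parts.

For each $v\in V_n$, choose a partition of size at most $n$ and value $v$ with as few long parts as possible. Its long parts form a reduced partition, since otherwise we could replace them and lower their number. There are at most $(N+1)^L$ possibilities for its other parts. Hence, for some $s\le n$, the reduced partitions of size exactly $s$ take at least $|V_n|(N+1)^{-L-1}$ values. Let $\mu$ be one of them, and obtain $\lambda\vdash N$ by adjoining the long part $r=N-s\ge2N/3$. It suffices to show that $[\lambda]=[\mu]+[r]$ is pure.

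Let $\nu\vdash N$ have the same value as $\lambda$. Since $(1+\theta)[j]=1-q^j$,
\begin{equation}\label{eq:top}
q^{\nu_1}-q^r=\ell(\nu)-\ell(\lambda)+\sum_iq^{\mu_i}-\sum_{i\ge2}q^{\nu_i}.
\end{equation}
Because $0<|q|<1$, the product formula provides a complex or $p$-adic absolute value on $\mathbb Q(q)$ in which $q$ has size $\rho>1$. Every exponent on the right of \eqref{eq:top} is at most $N/2$, so the right side has size at most $3N\rho^{N/2}$. If $\nu_1\ne r$, the left side has size at least $(1-\rho^{-1})\rho^{2N/3}$. Thus $\nu_1=r$ once $N$ is large.

The remaining parts of $\nu$ then have size $s$ and value $[\mu]$. As $\mu$ is reduced, $\nu$ has at least $\ell=\ell(\lambda)$ long parts. Every $j\ge1$ satisfies $1-q^j\ge1-\theta^2$, so if $\nu$ had more than $\ell$ parts we would get
\[
(1+\theta)[\nu]\ge\ell(1-\theta^L)+1-\theta^2>\ell(1+\theta^L)\ge(1+\theta)[\lambda].
\]
Therefore $\ell(\nu)=\ell$, the value is pure, and \eqref{eq:nocancel} follows.

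To bound $|V_n|$ from below, we use a theorem of Breuillard and Varj\'u \cite[Theorem 5 and (1.5)]{BV}, who discovered the link between uniform growth bounds of this kind and the Mahler measure. It implies that there is an absolute constant $c_0>0$ such that every algebraic $\zeta$ with $M(\zeta)\ge2$ satisfies
\begin{equation}\label{eq:BV}
\lim_{J\to\infty}\frac1J\log\#\Big\{\sum_{j=0}^{J-1}\epsilon_j\zeta^j:\epsilon_j\in\{0,1\}\Big\}\ge c_0 .
\end{equation}
Their digits are $\pm1$, which gives the same count.

For $k\ge1$ let $r_k=[\mathbb Q(q):\mathbb Q(q^k)]\le\min(k,d)$. The Weil height $(\log M(\zeta))/\deg\zeta$ is multiplied by $k$ when $\zeta$ is raised to the $k$th power, so $M(q^k)=M^{k/r_k}$. Let $k\in\{1,2,4,\dots\}$ be least with $M(q^k)\ge2$. Either $k=1$ or $M(q^k)\le M(q^{k/2})^2<4$, and in both cases $k/r_k\le2/h$.

Consider the partitions $\lambda$ with distinct parts taken from $\{kj+i:0\le j<J,\ 1\le i\le r_k\}$. Their sizes are at most $r_kkJ(J+1)/2$, and we take the largest $J$ for which this is at most $n$. The numbers $q,\dots,q^{r_k}$ are linearly independent over $\mathbb Q(q^k)$. By \eqref{eq:BV} with $\zeta=q^k$, the sums $\sum_iq^{\lambda_i}$ therefore take at least $\exp((c_0-o(1))r_kJ)$ values. Each such sum is determined by $[\lambda]$ and $\ell(\lambda)\le n$. Since $r_kJ\sim\sqrt{2nr_k/k}\ge\sqrt{nh}$, inequality \eqref{eq:nocancel} gives
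\begin{equation}\label{eq:alglow}
\liminf_{N\to\infty}\frac{\log K_N}{\sqrt N}\ge c_0\sqrt{h/3}.
\end{equation}

For the upper bound we use a separation argument going back to Garsia \cite{Garsia}. Write $\|P\|$ for the sum of the absolute values of the coefficients of a polynomial $P$. If $P\in\mathbb Z[x]$ has degree at most $L$ and $P(q)\ne0$, its resultant with the minimal polynomial of $q$ is a nonzero integer. Hence
\begin{equation}\label{eq:sep}
\prod_{i=1}^d\frac{|P(q_i)|}{\max(1,|q_i|)^L}\ge M^{-L},\qquad\text{while each factor is at most }\|P\| .
\end{equation}
To a partition of size at most $N$ with parts at most $L$, attach $P=\sum_i\lambda'_{i+1}x^i$ and the vector with coordinates $P(q_i)/\max(1,|q_i|)^L$. These vectors lie in a real space of dimension $d$ and have maximum norm at most $N$. By \eqref{eq:sep}, partitions with different values give vectors at distance at least $M^{-L/d}$. Comparing volumes shows that such partitions take at most $(1+2NM^{L/d})^d\le(3N)^dM^L$ values.

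For any $t>0$, the number of partitions of size at most $N$ with all parts greater than $L$ is at most $e^{tN}\prod_{j>L}(1-e^{-tj})^{-1}$. The logarithm of the product is at most $t^{-1}\int_{tL}^\infty-\log(1-e^{-x})\,dx\le 2e^{-tL}/t$. Thus
\[
\log|V_N|\le L\log M+tN+\frac{2e^{-tL}}t+O(\log N).
\]
If $h<1$, put $\Lambda=\log(e/h)$, $t=\sqrt{h\Lambda/N}$ and $L=\lceil\sqrt{N\Lambda/h}\,\rceil$. Each of the first three terms is then at most $\sqrt{Nh\Lambda}+1$. If $h=1$, we use $K_N\le p(N)+1$ and $\pi\sqrt{2/3}<3$ instead. In both cases,
\begin{equation}\label{eq:algup}
\limsup_{N\to\infty}\frac{\log K_N}{\sqrt N}\le3\sqrt{h\log(e/h)} .
\end{equation}

\section{Polynomial Encoding and Perfect Matchings}

Counting the perfect matchings of a bipartite graph is \#P-hard, by Valiant's theorem \cite{Valiant}. We reduce it to the evaluation of $F_N$. The plan is to build an algebraic weight at which the partitions of one particular value correspond to the perfect matchings. At a nearby rational weight these partitions form an isolated cluster of slopes. Their total coefficient is then recovered by interpolation, in the spirit of \cite{DF}.

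Fix a nonempty open interval $I\subset(0,1)$. Choose positive integers $a,b$ with $a$ odd, and rationals $\theta_-<a/b<\theta_+$ in $I$. Implied constants in this section depend only on these choices. Let the graph have $n$ vertices on each side, labeled $v=1,\dots,2n$, and edges labeled $i=1,\dots,r$. We may assume $n\le r\le n^2$. We write $i\ni v$ if edge $i$ contains $v$. For a sufficiently large integer constant $c_1$, put
\[
T=c_1n^4,\qquad e_i=T+2ri^2+i,\qquad H=4e_r,\qquad d=(2n+3)H .
\]
The differences $e_j-e_i$ with $i\ne j$ exceed $1$ in absolute value. They are pairwise distinct, since the residue modulo $2r$ determines $j-i$, and the difference then determines $j^2-i^2$. Define
\[
E=\sum_{i}x^{e_i},\qquad Y_v=\sum_{i\ni v}x^{-e_i},\qquad Z_v=1+\sum_{i\ni v}\sum_{j\ne i}x^{e_j-e_i},
\]
and the integer polynomials
\begin{equation}
\begin{aligned}
f&=2(a+bx)+2x^H-2x^{2H}-2\sum_vx^{(v+2)H}Y_v-4x^{d-1}+x^d,\\
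P&=-\ell_0+2x^{2H}E+2\sum_vx^{(v+2)H}Z_v+4x^{d-1}E .
\end{aligned}
\end{equation}
Here $\ell_0=4r(r-n)+2r+(2a+2b+1)n$, which makes $P(1)+nf(1)=0$.

We have $\|f\|=O(n^2)$ and $\|P\|=O(n^4)$ independently of $c_1$, so we may assume $\|P\|\le T$. The monic polynomial $f$ is irreducible by Eisenstein's criterion at $2$. For large $c_1$ we have $f(2)<0$, so $f$ has a real root $\rho>2$. Also $f(-y)=2(a-by)+O(n^2\theta_+^H)$ for $\theta_-\le y\le\theta_+$, so $f(-\theta_-)>0>f(-\theta_+)$ for large $c_1$.

To a partition $\lambda$, possibly empty, attach the polynomial $\Phi_\lambda(x)=\sum_i(x^{\lambda_i}-1)$. Then $\Phi_\lambda(q)=-(1+\theta)[\lambda]$. The polynomials of this form are exactly the integer polynomials that vanish at $1$ and have nonnegative coefficients in all positive degrees. We now determine all $\lambda$ for which $f$ divides $\Phi_\lambda-P$.

Suppose $\Phi_\lambda=P+fg$, where necessarily $g\in\mathbb Z[x]$. Evaluating at $\rho$ gives $\rho^{\deg\Phi_\lambda}\le 1+P(\rho)\le(T+1)\rho^{d+e_r}$ for nonempty $\lambda$. Since $T+1\le2^{e_r}$, it follows that $\deg\Phi_\lambda\le d+2e_r$, and hence $\deg g\le2e_r$. The last bound also holds for empty $\lambda$. We have
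\begin{equation}\label{eq:groups}
\begin{aligned}
P+fg={}&\big(2(a+bx)g-\ell_0\big)+2x^Hg+2x^{2H}(E-g)\\
&+2\sum_vx^{(v+2)H}(Z_v-Y_vg)+x^d\big(4x^{-1}(E-g)+g\big).
\end{aligned}
\end{equation}
The group with prefactor $x^{kH}$ has its exponents in $[kH-e_r,\,kH+2e_r+1]$, and these ranges are disjoint. So every group after the first has nonnegative coefficients.

The second and third groups force $g=g_S:=\sum_{i\in S}x^{e_i}$ for some set $S$ of edges. Evaluating at $1$ gives $|S|=n$, because $f(1)\ne0$. Moreover,
\begin{equation}\label{eq:vertex}
Z_v-Y_vg_S=1-\#\{i\in S:i\ni v\}+\sum_{i\ni v}\ \sum_{j\ne i,\ j\notin S}x^{e_j-e_i},
\end{equation}
so no vertex lies on two edges of $S$. Thus $S$ is a perfect matching. Conversely, if $S$ is a perfect matching, then \eqref{eq:groups} and \eqref{eq:vertex} show that $P+fg_S=\Phi_{\lambda_S}$ for a partition $\lambda_S$. Different matchings give different partitions.

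The same two equations describe $\lambda_S$. It has $\ell_0$ parts, all between $T$ and $d+e_r$, so its size is at most $N_0=\ell_0(d+e_r)$. Its nonzero multiplicities consist of $n$ copies each of $2a$, $2b$ and $1$, of $r-n$ copies of $4$, and otherwise of copies of $2$. As they sum to $\ell_0$, the product $\prod_jm_j(\lambda_S)!$ is a known number that does not depend on $S$.

We next pass to a rational weight. Put $\eta=(3N_0)^{-d}\|f\|^{-N_0}$. By bisection we find, in time polynomial in $n$, a rational $\theta\in[\theta_-,\theta_+]$ such that $q=-\theta$ is within $\eta/(12N_0^2)$ of a root $q_0\in(-1,0)$ of $f$. If $|\lambda|\le N_0$, the polynomial $\Delta=\Phi_\lambda-P$ has degree at most $N_0$ and $\|\Delta\|\le3N_0$. Hence $|\Delta(q)-\Delta(q_0)|\le\eta/4$. Since $f$ is irreducible, $\Delta(q_0)=0$ exactly when $\lambda$ is some $\lambda_S$. Otherwise $|\Delta(q_0)|\ge\eta$, by \eqref{eq:sep} applied to $q_0$ and the standard inequality $M(q_0)\le\|f\|$. Therefore
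\begin{equation}\label{eq:gap}
|\Phi_\lambda(q)-P(q)|\ \begin{cases}\le\eta/4&\text{if $\lambda=\lambda_S$ for a perfect matching $S$},\\ \ge3\eta/4&\text{for every other $\lambda$ with $|\lambda|\le N_0$}.\end{cases}
\end{equation}

Fix $N$ with $3\le N\le N_0$, and let $N'\in\{N-1,N\}$ be the exponent in the formula \eqref{eq:exact} for $F_N$. The function equal to $y^{N'}F_N(1/y)$ for $y>0$, and to $0$ otherwise, is a combination of the functions $(y-s)_+^{N'}$ with the same slopes and coefficients. The slope of $\lambda$ is $\psi(\Phi_\lambda(q))$, for an explicit nonconstant affine map $\psi$ with rational coefficients. The term containing $\kappa_N$ has slope $\psi(0)$, so \eqref{eq:gap} covers it through the empty partition.

By \eqref{eq:gap}, this function is a polynomial on the image under $\psi$ of each of the two intervals $\{z:\eta/4<\pm(z-P(q))<3\eta/4\}$. We recover both polynomials from at most $2(N+1)$ evaluations of $F_N$, at rational points of polynomial bit length. The difference of their coefficients of $y^{N'}$ gives the sum $\Sigma_N$ of the coefficients in \eqref{eq:exact} of those $\lambda_S$ that have size $N$.

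Finally, these coefficients are almost equal. Uniformly for $j\ge T$,
\[
[j]=\frac{1+O(\theta_+^T)}{1+\theta},\qquad 1-[j]=\frac{\theta\,(1+O(\theta_+^T))}{1+\theta},\qquad [j]!=\frac{[T]!\,(1+O(\theta_+^T))}{(1+\theta)^{j-T}} .
\]
Inserting the main terms into \eqref{eq:coef} gives a nonzero rational $\omega_N$. It is the same for all $\lambda_S$ of size $N$, and it can be computed in polynomial time without knowing any matching. Each true coefficient equals $\omega_N(1+O(\ell_0\theta_+^T))$. There are at most $n!$ perfect matchings, and a large $c_1$ makes $n!\,\ell_0\theta_+^T$ as small as we wish, uniformly in $n$. The integer nearest to $\Sigma_N/\omega_N$ is thus the number of perfect matchings with $|\lambda_S|=N$. Summing over $N\le N_0$ completes the reduction.

The weight in this reduction varies with the graph. Some variation is natural, because for $\theta=1/b$ with $b\ge2$ an integer, \eqref{eq:exact} can be evaluated in polynomial time despite \eqref{eq:rat}. To see this, fix the number of parts. The truncated power is then a polynomial in $z=\sum_jm_jq^j$, restricted to one side of a rational threshold $z_0$. Up to a common factor, its coefficient is a product of factors depending on one $m_j$ each. (For $\gamma_\lambda$, use the coefficient of $\epsilon$ in $\prod_j(1-[j]+\epsilon[j])^{m_j}$.) Choose $m_1,m_2,\dots$ in turn, and let $z_J=\sum_{j\le J}m_jq^j\in\theta^J\mathbb Z$. Once $|z_J-z_0|>N\theta^J$, the comparison with $z_0$ is settled, so only $2N+1$ unsettled values of $z_J$ and two settled outcomes need to be distinguished. For each of these, and each current size and number of parts, store the weighted sums of $z_J^0,\dots,z_J^N$ and update them by the binomial theorem. The table has polynomially many entries, with a common denominator of polynomial bit length.

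\section{Kernel Scan Statistics and Final Lower Bounds}

Before collecting the results, we relate $B_N$ to a scan with a tapered window. Let $1/2<\theta\le1$. Define the triangular kernel $\varphi(y)=(1-y)_+$ for $y\ge0$ and $\varphi(y)=(1+\theta y)_+$ for $y\le0$. For uniform points $X_1,\dots,X_N$ on the ring and a bandwidth $w>0$, the kernel scan statistic is
\[
S_w=\sup_{t}\sum_{i=1}^N\sum_{k\in\mathbb Z}\varphi\Big(\frac{X_i+k-t}{w}\Big).
\]
The sum is convex in $t$ between consecutive points, so the supremum is attained at a sample point. At the point between $D_i$ and $D_{i+1}$, the sum is at least $1+(1-\theta D_i/w)_++(1-D_{i+1}/w)_+$. Thus $S_w<3/2$ forces every spacing to exceed $w/(2\theta)$. Under that condition, second neighbors contribute nothing and both truncated terms are below $1/2$. The event $S_w<3/2$ is then equivalent to $\theta D_i+D_{i+1}>3w/2$ for all $i$. Subtracting $w/(2\theta)$ from each spacing and rescaling the simplex gives
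\begin{equation}\label{eq:kernel}
\mathbb P\Big(S_w<\frac32\Big)=\Big(1-\frac{Nw}{2\theta}\Big)^{N-1}B_N\Big(\frac{(2\theta-1)w}{2\theta-Nw}\Big),\qquad 0<w<\frac{2\theta}N,
\end{equation}
and the probability is $0$ for larger $w$.

For the symmetric kernel, \eqref{eq:kernel} and \cite{Yuan} give a formula of length $O(N)$. For $\theta<1$, the substitution turns a term of slope $s$ in \eqref{eq:exact} into a term of slope $(N+(2\theta-1)s)/(2\theta)$ with the same coefficient, so it preserves the number of breakpoints. The argument of $B_N$ in \eqref{eq:kernel} is a fractional linear bijection from $(0,2\theta/N)$ onto $(0,\infty)$. Hence every evaluation of $B_N$ reduces to one evaluation of the kernel probability.

We can now state the results. Equations \eqref{eq:trans}, \eqref{eq:rat}, \eqref{eq:alglow} and \eqref{eq:algup} give the number of breakpoints.

\begin{theorem}\label{thm:count}
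Fix $0<\theta<1$, and let $K_N$ be the number of breakpoints of any one of $A_N$, $B_N$, $C_N$.
\begin{enumerate}
\item If $\theta$ is transcendental, then $K_N$ is given by \eqref{eq:trans} for all $N\ge3$, and $\log K_N\sim\pi\sqrt{2N/3}$.
\item If $\theta=a/b$ in lowest terms, then $\log K_N\sim\pi\sqrt{2(b-1)N/(3b)}$.
\item If $\theta$ is algebraic and $h=\min(1,\log M(\theta))$, then $h>0$ and, with an absolute constant $c>0$,
\[
c\sqrt h\le\liminf_{N\to\infty}\frac{\log K_N}{\sqrt N}\le\limsup_{N\to\infty}\frac{\log K_N}{\sqrt N}\le3\sqrt{h\log(e/h)} .
\]
\end{enumerate}
If $\theta>1/2$, the function $w\mapsto\mathbb P(S_w<3/2)$ has as many breakpoints as $B_N$.
\end{theorem}

After terms of equal slope are collected, each formula in \eqref{eq:exact} has at most $K_N+1$ terms, while every piecewise formula has at least $K_N/2$. Lehmer's conjecture \cite{Lehmer}, restricted to real numbers, asserts that the infimum of $M(\zeta)$ over real algebraic $\zeta\ne0,\pm1$ is greater than $1$. Negation and inversion move any such $\zeta$ into $(0,1)$ without changing $M(\zeta)$. Theorem \ref{thm:count} therefore has the following consequence.

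\begin{theorem}
For fixed $0<\theta<1$, the shortest piecewise formula \eqref{eq:shape} for each of $A_N$, $B_N$, $C_N$ has length between $K_N/2$ and $K_N+1$, which is $e^{\Theta(\sqrt N)}$. Among fixed weights $\theta\ge0$, piecewise formulae of length polynomial in $N$ thus exist only for $\theta=0$ and $\theta=1$. Moreover,
\[
\inf_{0<\theta<1}\ \liminf_{N\to\infty}\frac{\log K_N}{\sqrt N}>0
\]
if and only if Lehmer's conjecture holds for real algebraic numbers.
\end{theorem}

The reduction of Section 5, together with \eqref{eq:kernel}, gives a lower bound that does not depend on the shape of the formula.

\begin{theorem}
Fix a nonempty open interval $I\subset(0,1)$ and one of the functions $A_N$, $B_N$, $C_N$. Given $N$ in unary and rationals $\theta\in I$ and $w>0$ in binary, computing its exact value at $w$ is \#P-hard under polynomial-time Turing reductions. If $I\subset(1/2,1)$, the same holds for $\mathbb P(S_w<3/2)$.
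\end{theorem}

In particular, unless $\mathrm{FP}=\#\mathrm{P}$, the polynomial-time exact evaluation provided by \cite{Yuan} does not extend to the rational weights in any neighborhood of $\theta=1$. We have not determined the complexity at a single fixed weight $a/b$ in lowest terms with $1<a<b$, such as $\theta=2/3$.

\end{document}
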